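# LOW NOISE BRINGS THE DIMENSION BACK: ENTIRELY MONOTONE MULTI-INDEX BANDITS WITH A KNOWN PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-index bandits with entirely monotone rewards have minimax regret $\widetilde\Theta(T^{2/3})$ in every effective dimension $r$. We ask how far this dimension-free rate improves when the noise level $\sigma$ is small or the arms are well separated. Throughout, the projection and $\sigma$ are known, and $r$ and the number of arms are fixed.

For contexts with bounded density and every $r\ge2$, we show that the minimax regret is
$$\widetilde\Theta\big((\sigma T)^{2/3}+T^{\frac{r-1}{2r-1}}\big),$$
uniformly over $\sigma\in[0,1]$. The second term is also the minimax regret under a known constant gap of at most $1/2$. It is caused by bandit feedback, and becomes polylogarithmic when all rewards are observed.

When the density is also bounded away from zero, we reduce the second term to $T^{1/3}$ with a new confidence band for entirely monotone functions. For $r\ge3$ we prove a lower bound of $\widetilde\Omega(T^{\frac{r-2}{3r-2}})$, which holds with uniform contexts, Lipschitz rewards and no noise. The smallest exponent of the second term that is valid in all dimensions is therefore exactly $1/2$ in the first model and exactly $1/3$ in the second.

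## 1 INTRODUCTION

In a multi-index bandit, the mean reward of each arm is an unknown function of $r$ linear projections of the context. Anonymous (2026) introduced this model and compared two shape constraints. Coordinate-wise monotonicity leads to regret $\widetilde\Theta(T^{(r+1)/(r+2)})$. Entire monotonicity (Fang et al., 2021), which makes mixed differences of all orders nonnegative, leads to $\widetilde\Theta(T^{2/3})$. The latter is the rate of the one-dimensional isotonic bandit (Chatterjee & Sen, 2021).

These results treat the noise level as a constant. The lower bound of Anonymous (2026) scales as $(\sigma T)^{2/3}$ and vanishes with $\sigma$, while the upper bound does not improve. Regression suggests that the lower bound has the right form. We show below that an entirely monotone function can be learned from $n$ noiseless samples with mean absolute error $\widetilde O(1/n)$, whatever $r$ is.

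General theory gives a reason for doubt. Jia et al. (2024) and Pacchiano (2024) prove variance-dependent regret bounds with an additive term proportional to the eluder dimension, and Jia et al. show that some classes require such a term. Foster et al. (2020) show that gap-dependent regret is governed by a disagreement coefficient. Entirely monotone functions have infinite eluder dimension, so the variance-dependent upper bounds say nothing about them. This leaves the following question.

> *How small can the regret of entirely monotone bandits be on easy instances, and is the answer still free of the dimension?*

### 1.1 Our contributions

All results concern a known projection and a fixed number of arms. The table shows the term that must be added to $(\sigma T)^{2/3}$, up to logarithmic factors.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Bounded density, all rewards observed | | $1$ |
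| Bounded density, $r\ge2$ | $T^{\frac{r-1}{2r-1}}$ | $T^{\frac{r-1}{2r-1}}$ |
| Bounded density, Lipschitz rewards, $r\ge3$ | $T^{\frac{r-2}{2r-2}}$ | $T^{\frac{r-1}{2r-1}}$ |
| Density bounded above and below, $r\ge3$ (Lipschitz or not) | $T^{\frac{r-2}{3r-2}}$ | $T^{1/3}$ |

**The exact rate under a bounded density.** This is the known-projection model of Anonymous (2026). We determine its minimax regret jointly in $\sigma$ and $T$. The algorithm first removes arms using valid confidence bands. It then switches to faster eliminations that may discard the best arm on a small set of contexts.

**A confidence band with a dimension-free exponent.** When the density is bounded above and below, we construct from $n$ random samples a band that contains the reward function everywhere and has average width $\widetilde O(\sigma+1/n)$. Castiglioni et al. (2026) approximate multivariate distribution functions uniformly over a grid when the learner chooses the query points. A contextual learner cannot choose them, and almost surely never sees two contexts that share a coordinate. It therefore never observes a mixed difference directly.

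**A lower bound for uniform contexts.** With full support, a monotone function that is raised at one point is also raised at all larger points, so a single pull can test many locations. We construct Lipschitz instances in which every such pooled test is expensive.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

Since the projection is known, we work with the rescaled projected contexts $Z_t\in[0,1)^r$. They are i.i.d. with an unknown law $P$. After seeing $Z_t$, the learner picks $a_t\in[K]$, where $K\ge2$, and receives $Y_t=g_{a_t}(Z_t)+\xi_t$. The regret is
$$R_T=\sum_{t=1}^T\Delta_{a_t}(Z_t),\qquad \Delta_a(z)=\max_b g_b(z)-g_a(z).$$
The noise is i.i.d., centred and $\sigma$-sub-Gaussian, with $\sigma\in[0,1]$. It is independent of the contexts and of the learner's randomization.

**Entire monotonicity.** Extend $g:[0,1]^r\to[0,1]$ by zero to points with a negative coordinate. For a box $B=\prod_j(x_j,y_j]\subset(-\infty,1]^r$, let $g[B]$ be the alternating sum of $g$ over its $2^r$ vertices, with a plus sign at $y$. We call $g$ *entirely monotone*, and write $g\in\mathcal F$, if $g[B]\ge0$ for all such $B$.

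Boxes with some $x_j<0$ give the mixed differences of lower order, so this is the usual definition. The map $B\mapsto g[B]$ is finitely additive, and $g$ is nondecreasing in the coordinate-wise order $\preceq$. We assume that every $g_a$ lies in $\mathcal F$.

**Designs and gaps.** Fix $M\ge2$. We call $P$ *bounded* if it has a density at most $M$, and *regular* if its density lies in $[1/M,M]$. An instance has *gap* $\gamma$ if $\Delta_a(Z)\in\{0\}\cup[\gamma,1]$ almost surely for all $a$. The learner knows $T$, $\sigma$, $M$ and, when a gap is assumed, $\gamma$. The minimax regret of a class of instances is $\inf_\pi\sup\mathbb E R_T$.

**Notation.** Both $x\lesssim y$ and $x=\widetilde O(y)$ mean $x\le C(\log T)^Cy$. The constant $C$ depends only on $r,K,M$ and, when a gap is assumed, $\gamma$. It never depends on $\sigma$. We take $T$ larger than a constant of the same kind. "With high probability" means with probability at least $1-CT^{-2}$. For an integer vector $k$ we put $|k|=\sum_jk_j$. Finally,
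$$v(\delta)=1+\sigma^2/\delta^2,\qquad \delta_j=2^{-j}.$$

## 3 CONTEXTS WITH BOUNDED DENSITY

### 3.1 Algorithm Screen-and-Refine

The algorithm keeps a nonempty set $A(z)$ of active arms at every context. A *sweep of length $n$* consists of $K$ blocks of $n$ rounds. In block $a$, the learner plays $a$ and records the observation whenever $a\in A(Z_t)$. Otherwise it plays any active arm and records nothing. Each round costs at most
$$W(A)=\int\Gamma_A\,dP,\qquad \Gamma_A(z)=\max_{a\in A(z)}\Delta_a(z),$$
in conditional expectation. We call $A$ *safe* if every $A(z)$ contains an optimal arm.

Given bands $\underline g_a\le g_a\le\overline g_a$, the update
$$A(z)\leftarrow\Big\{a\in A(z):\ \overline g_a(z)\ge\max_{b\in A(z)}\underline g_b(z)\Big\}\tag{1}$$
preserves safety. If invalid bands would empty $A(z)$, we leave it unchanged. Eliminations of this type are used by Perchet & Rigollet (2013) and, with isotonic bands, by Chatterjee & Sen (2021).

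**Algorithm 1** Screen-and-Refine

**Input:** accuracies $\eta,w,\epsilon$. Start with $A\equiv[K]$ and stop after $T$ rounds.

1. **Screen.** For $n=1,2,4,\dots$, up to the first power of two that is at least $w^{-r}$, run a sweep of length $n$. Form the monotone bands of Lemma B.1 with accuracy $\eta$, and apply (1). Call the final sets $A_0$.
2. **Refine.** Let $J\ge1$ be the least integer with $\delta_J\le\epsilon$. For $j=1,\dots,J$, run a sweep with the sets $A_{j-1}$ and length
$$n_j=\Big\lceil\sqrt{Tv(\delta_j)/\min\{w,\delta_j\}}\Big\rceil.$$
Compute the estimates $\hat g_{a,j}$ of Lemma A.2 with accuracy $\delta_j$. Let $A_j(z)$ contain the arms of $A_{j-1}(z)$ whose estimate at $z$ is within $2\delta_j$ of the largest estimate among those arms.
3. **Commit.** Play any arm of $A_J(Z_t)$ in the remaining rounds.

### 3.2 Regret upper bound

**Theorem 3.1 (Screen-and-Refine regret).** *Let $r\ge2$ and let $P$ be bounded.*

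*(i) With $\eta=w=\max\{\sigma,T^{-1/(2r-1)}\}$ and $\epsilon=\max\{(\sigma^2/T)^{1/3},1/T\}$,*
$$\mathbb ER_T\lesssim(\sigma T)^{2/3}+T^{\frac{r-1}{2r-1}}.$$

*(ii) If the instance has gap $\gamma$, then with $\eta=\gamma/16$, $w=T^{-1/(2r-1)}$ and $\epsilon=\gamma/5$,*
$$\mathbb ER_T\lesssim T^{\frac{r-1}{2r-1}}.$$

The proof is in Appendix B. To see the origin of the exponent, take $\sigma=0$. Screening uses only coordinate-wise monotonicity. It pays $w^{-(r-1)}$ to bring the cost of exploring down to $w$ per round. Refinement then explores for $n$ rounds at cost $nw$. By entire monotonicity, its errors of size $\delta$ occupy mass about $1/(n\delta)$, so they cost $T/n$ at every scale $\delta$. The best $n$ gives a total of $w^{-(r-1)}+\sqrt{Tw}$, and we balance these two terms.

### 3.3 Lower bound

**Theorem 3.2 (Lower bound under a bounded density).** *Fix any noise law, including zero noise, and any policy. There is $c>0$, depending only on $r$, such that the following hold.*

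*(i) For $r\ge2$, some instance with density at most $2$ and gap $1/2$ has $\mathbb ER_T\ge cT^{\frac{r-1}{2r-1}}$.*

*(ii) For $r\ge3$, some instance with density at most $2$ and $1$-Lipschitz rewards has $\mathbb ER_T\ge cT^{\frac{r-2}{2r-2}}/\log^2T$.*

Part (i) hides one good region for an otherwise bad arm, as in Foster et al. (2020) and Jia et al. (2024). The candidate regions form an antichain, a familiar obstruction in isotonic regression (Han et al., 2019). Part (ii) is proved in Appendix D.

**Construction.** Let $P$ be uniform on the half cube $H=\{z:\sum_jz_j\le r/2\}$. Put $n=\lceil T^{1/(2r-1)}\rceil$ and $h=1/(4rn)$. Consider the $N=n^{r-1}$ points $q$ with
$$q_1,\dots,q_{r-1}\in\tfrac12+h\{0,\dots,n-1\},\qquad \sum_jq_j=\tfrac r2-h.$$
The simplex $D_q=\{z\in H:z\succeq q\}$ lies in $q+[0,h]^r$. These cubes lie in the unit cube and have disjoint interiors. Each simplex has mass $p=2h^r/r!$.

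In the null instance, $g_1\equiv1/2$ and all other arms are zero. Instance $q$ replaces $g_2$ by $\mathbf 1\{z\succeq q\}\in\mathcal F$.

*Proof of (i).* Suppose the null regret is at most $N/8$. Then arm 2 is pulled at most $N/4$ times in expectation. Hence, for some $q$, the null probability that arm 2 is ever pulled in $D_q$ is at most $1/4$.

Run the null instance and instance $q$ with the same randomness. The runs agree until such a pull occurs. By Chebyshev's inequality, $D_q$ is visited at least $Tp/2$ times with probability at least $3/4$, once $Tp\ge16$. So with probability at least $1/2$, the learner loses at least $1/2$ on each of $Tp/2$ rounds of instance $q$.

The worst-case regret is therefore at least $\min\{N,Tp\}/8$. Both $N$ and $Tp$ have order $T^{(r-1)/(2r-1)}$. □

For the noise term we use Theorem B.12 of Anonymous (2026) in dimension one. For uniform contexts, $N(0,\sigma^2)$ noise and nondecreasing $1$-Lipschitz rewards in $[0,1]$, it gives worst-case regret at least $(\sigma T)^{2/3}/96$ whenever $T\ge\max\{64\sigma^2,1/\sigma\}$. A nondecreasing function of $z_1$ is entirely monotone, so this holds for every $r$. When $\sigma T<1$, the noise term is less than one. Combining these bounds gives the following.

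**Corollary 3.3 (Minimax regret).** *For $r\ge2$ and bounded designs, the minimax regret is $\widetilde\Theta\big((\sigma T)^{2/3}+T^{(r-1)/(2r-1)}\big)$, uniformly over $\sigma\in[0,1]$. Over instances with a fixed gap $\gamma\in(0,1/2]$, it is $\widetilde\Theta(T^{(r-1)/(2r-1)})$.*

The dimension-dependent term dominates when $\sigma\le T^{-(r+1)/(4r-2)}$. The gap statement fits the theory of Foster et al. (2020), whose formula for finite classes gives this exponent when the disagreement coefficient at radius $\varepsilon$ has order $\varepsilon^{-(r-1)/r}$. The first statement assumes no gap and requires control of all scales at once.

**Remark 3.4 (The role of bandit feedback).** Corollary A.3 gives an estimator with $L_1(P)$ error $\widetilde O(1/n+(\sigma^2/n)^{1/3})$. If all $K$ rewards are observed, acting greedily on these estimates costs at most the sum of the $K$ errors per round. The regret is then $\widetilde O(1+(\sigma T)^{2/3})$ for every $r$.

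## 4 CONTEXTS WITH REGULAR DENSITY

The preceding construction works because no contexts lie above the simplices. A density bounded away from zero rules this out and changes the answer.

### 4.1 A confidence band under random design

**Theorem 4.1 (Entirely monotone band).** *Let $P$ be regular, $g\in\mathcal F$ and $n\le T$. From $2n$ i.i.d. observations one can construct $\underline g$ and $\overline g$ such that, with high probability,*
$$\underline g\le g\le\overline g\ \text{ on }[0,1)^r,\qquad \int(\overline g-\underline g)\,dP\lesssim\sigma+\frac1n.$$

Half of the sample gives a pilot estimate. The other half certifies its error on most of each dyadic box of volume about $1/n$. A one-sided form of the sparse-grid formula of Smolyak (1963) then converts accuracy on most of each box into accuracy at every point. The nodes of this formula are drawn at random inside the proof, so the learner never has to observe them. Appendix C has the details.

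### 4.2 Regret upper bound

**Theorem 4.2 (Regret under a regular density).** *For every $r$, there is a policy with $\mathbb ER_T\lesssim(\sigma T)^{2/3}+T^{1/3}$ on all instances with a regular design.*

The policy replaces the screening step by one sweep of length $2\lceil T^{1/3}\rceil$, followed by (1) with the bands of Theorem 4.1.

### 4.3 Minimax lower bound

**Theorem 4.3 (Lower bound for uniform contexts).** *Let $r\ge3$ and let $P$ be uniform. For any noise law, including zero noise, and any policy, there are $1$-Lipschitz rewards in $\mathcal F$ with*
$$\mathbb ER_T\ge c\,T^{\frac{r-2}{3r-2}}/\log T,$$
*where $c>0$ depends only on $r$.*

**Construction.** Divide the cube into cells. Arm 1 is an additive staircase. Arm 2 is a constant plus many small smoothed corner indicators, whose corners are hidden among the cells of one antidiagonal layer. On that layer, arm 2 is slightly better in the middle of the marked cells and worse throughout the unmarked ones.

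Pulling arm 2 inside the layer is cheap but tests only one cell. Pulling it above the layer counts the marks below the context. This is expensive because arm 1 has already taken its next step. A counting argument, like those for coin weighing (Erdős & Rényi, 1963), shows that no mixture of the two finds the marks cheaply. The proof is in Appendix D.

Taking $\sigma=0$ and letting $r$ grow in Theorems 3.2 and 4.3 gives our last result.

**Corollary 4.4 (Best dimension-free exponents).** *Consider the least $\beta$ such that, for every fixed $r\ge 2$, the minimax regret is $\widetilde O((\sigma T)^{2/3}+T^\beta)$ uniformly over $\sigma\in[0,1]$. It equals $1/2$ for bounded designs. It equals $1/3$ for regular designs, and also for the uniform design. These values are unchanged if the rewards are required to be $1$-Lipschitz.*

## 5 CONCLUSION AND FUTURE WORK

Entire monotonicity removes $r$ from the exponent of the estimation error at every noise level. It does not remove $r$ from the cost of exploration, and on easy instances that cost dominates.

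For a fixed $r$, our bounds do not match under regular designs or under a Lipschitz condition. Our estimators search over large function classes and are not claimed to be computationally efficient. Adapting to an unknown $\sigma$ and extending the upper bounds to an unknown projection also remain open.

## A ESTIMATION AT A PRESCRIBED ACCURACY

We use two Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX=\mu$, then $\Pr(X<\mu/2)\le e^{-\mu/8}$, and $\Pr(X>2t)\le e^{-t/3}$ for $t\ge\mu$.

A *dyadic box* is a product of half-open dyadic intervals, possibly of different lengths. In the grid of $m^r$ equal cubes, a *diagonal* is a maximal family of cubes that differ by multiples of $(1,\dots,1)/m$. There are at most $rm^{r-1}$ diagonals. Along a diagonal, every point of an earlier cube precedes every point of a later one.

The first lemma is an elementary variant of the entropy bound for distribution functions (Gao, 2013). We need the approximation to be uniform outside a negligible set.

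**Lemma A.1 (A finite approximating class).** *For $\delta\in[T^{-2},1]$, there is a class $\mathcal N_\delta$ of $[0,1]$-valued functions with $\log|\mathcal N_\delta|\lesssim1/\delta$ such that every $g\in\mathcal F$ has some $f\in\mathcal N_\delta$ with $\mathrm{Leb}(|f-g|>\delta)\le2rT^{-4}$.*

*Proof.* Take $m=2^I\in[T^6,2T^6)$ and put $Q=(I+1)^r$. For $k\in\{0,\dots,m-1\}^r$, let
$$\nu(k)=g\Big[\prod_j\big((k_j-1)/m,\,k_j/m\big]\Big]\ge0.$$
Then $g(k/m)=\nu(\{k':k'\preceq k\})$.

By binary expansion, $\{k':k'\preceq k\}$ is a disjoint union of a family $\mathcal D(k)$ of at most $Q$ dyadic boxes of indices. Each index lies in $Q$ dyadic boxes, so $\sum_R\nu(R)\le Q$, where the sum runs over all such boxes. Define
$$c_R=\lfloor2Q\nu(R)/\delta\rfloor,\qquad f(z)=\frac{\delta}{2Q}\sum_{R\in\mathcal D(\lfloor mz\rfloor)}c_R.$$
Then $0\le g(\lfloor mz\rfloor/m)-f(z)\le\delta/2$. There are at most $(2m)^r$ boxes, and $\sum_Rc_R\le2Q^2/\delta$. Hence at most $((2m)^r+1)^{2Q^2/\delta}$ functions $f$ can arise.

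The oscillations of $g$ over the cubes of one diagonal sum to at most one. Therefore $\int\{g(z)-g(\lfloor mz\rfloor/m)\}\,dz\le r/m$. By Markov's inequality, the integrand exceeds $\delta/2$ on a set of measure at most $2r/(m\delta)\le2rT^{-4}$. □

An *$n$-sample on $S$* consists of $n$ i.i.d. contexts, with a noisy value of $g$ recorded for those in the fixed set $S$. Given the past, a sweep provides an $n$-sample of $g_a$ on $S_a=\{z:a\in A(z)\}$. The next estimator uses pairwise comparisons in the manner of Yatracos (1985).

**Lemma A.2 (Mass of the large errors).** *Let $P$ be bounded, $g\in\mathcal F$, $\delta\in[1/(2T),1]$ and $n\le T^2$. From an $n$-sample on $S$ one can compute $\hat g$ such that, with high probability,*
$$P\big(z\in S:|\hat g(z)-g(z)|>\delta\big)\lesssim\frac{v(\delta)}{n\delta}.$$

*Proof.* Let $\mathcal N=\mathcal N_{\delta/8}$, and let $f^*$ be its approximation to $g$. Put
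$$k=\lceil128\,v(\delta)\log(|\mathcal N|^2T^2)\rceil\lesssim v(\delta)/\delta.$$
For $f,f'\in\mathcal N$, let $D(f,f')=\{z\in S:f(z)-f'(z)>\delta/2\}$. Call such a set *populated* if it contains at least $k$ sample points.

Call $f$ *admissible* if the average of $Y_i-f(Z_i)$ has absolute value at most $\delta/4$ on every populated set of the form $D(f,f')$ or $D(f',f)$. Let $\hat g$ be any admissible function, or any member of $\mathcal N$ if there is none.

Consider three events.

1. At all sample points, $|f^*-g|\le\delta/8$. This fails with probability at most $2rMnT^{-4}$.
2. On each populated set, the average noise has absolute value at most $\delta/8$. Given the contexts, this fails with probability at most $2|\mathcal N|^2e^{-k\delta^2/(128\sigma^2)}\le2T^{-2}$.
3. Each set $D(f,f')$ of mass at least $2k/n$ is populated. This fails with probability at most $|\mathcal N|^2e^{-k/4}\le T^{-2}$.

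On these events $f^*$ is admissible, and hence so is $\hat g$. If $D(\hat g,f^*)$ were populated, admissibility of both functions would bound the average of $\hat g-f^*$ on it by $\delta/2$. This contradicts the definition of the set. The same argument applies to $D(f^*,\hat g)$.

Both sets therefore have mass less than $2k/n$. The mass in the statement is at most $4k/n+2rMT^{-4}$. □

**Corollary A.3 (Absolute error).** *Let $P$ be bounded, $g\in\mathcal F$ and $n\le T$. From $n$ i.i.d. observations one can compute a $[0,1]$-valued $\tilde g$ such that, with high probability,*
$$\int|\tilde g-g|\,dP\lesssim\frac1n+\Big(\frac{\sigma^2}n\Big)^{1/3}\lesssim\sigma+\frac1n.$$

*Proof.* Let $J\ge1$ be the least integer with $\delta_J\le1/n+(\sigma^2/n)^{1/3}$. For $j\le J$, compute the estimate $\hat g_j$ of Lemma A.2 at accuracy $\delta_j$. Use $T^2$ in place of $T$ in that lemma, so that all $J$ conclusions hold together with high probability. Put $F_j=\{|\hat g_j-g|>\delta_j\}$.

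Set $\tilde g_0=0$. Let $\tilde g_j(z)$ be the projection of $\hat g_j(z)$ onto the interval with centre $\tilde g_{j-1}(z)$ and radius $\delta_{j-1}$. By induction, $|\tilde g_j-g|\le\delta_j$ outside $F_1\cup\dots\cup F_j$. If $i$ is the first index with $z\in F_i$, then
$$|\tilde g_J(z)-g(z)|\le\delta_{i-1}+\sum_{j\ge i}\delta_{j-1}\le6\delta_i.$$
The $L_1(P)$ error is thus at most $\delta_J+6\sum_i\delta_iP(F_i)\lesssim\delta_J+v(\delta_J)/n$. Clip $\tilde g_J$ to $[0,1]$. The last inequality in the statement follows from the AM–GM inequality. □

## B PROOF OF THEOREM 3.1

The algorithms use $O(\log T)$ high-probability statements. We bound the conditional expected regret of each round on the event that all earlier statements hold. The complementary events contribute $O(1)$ in total.

### B.1 Screening

The band below uses one-sided local averages, as in Dümbgen (2003). Its width must be controlled on an arbitrary set, with no lower bound on the density.

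**Lemma B.1 (Monotone band).** *Let $P$ be bounded, $g\in\mathcal F$, $\eta>0$ and $n\le2T$. From an $n$-sample on $S$ one can compute $\underline g,\overline g$ such that, with high probability, $\underline g\le g\le\overline g$ everywhere and*
$$\int_S(\overline g-\underline g-4\eta)_+\,dP\lesssim(v(\eta)/n)^{1/r}.$$

*Proof.* Put $k=\lceil12v(\eta)\log T\rceil$. Let $I$ be the least integer with $M2^{-Ir}<1/n$. Consider the $O(n)$ dyadic cubes with side $2^{-i}$, where $0\le i\le I$.

For each cube $Q$ with at least $k$ recorded responses, let $\bar Y_Q$ be their average. Let $\overline g(z)$ be the minimum of $1$ and of $\bar Y_Q+\eta$ over all such cubes lying entirely above $z$. Let $\underline g(z)$ be the maximum of $0$ and of $\bar Y_Q-\eta$ over all such cubes lying entirely below $z$.

Call $Q$ *heavy* if $P(Q\cap S)\ge2k/n$. With high probability, every heavy cube has at least $k$ responses, and every noise average in use has absolute value at most $\eta$. Monotonicity then gives coverage.

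If the unit cube is not heavy, the integral is at most $P(S)\le\min\{1,2k/n\}$, which suffices. Otherwise, assign each $z\in S$ to the smallest heavy cube containing it. No cube of level $I$ is heavy. The points assigned to a cube lie in its non-heavy children, so their mass is at most $2^{r+1}k/n$.

Fix a level and a diagonal, and list its heavy cubes in order as $Q_1,\dots,Q_p$. Put $u_h=\sup_{Q_h}g$ and $u_0=0$. For $1<h<p$ and $z\in Q_h$,
$$\overline g(z)-\underline g(z)-4\eta\le\sup_{Q_{h+1}}g-\inf_{Q_{h-1}}g\le u_{h+1}-u_{h-2}.$$
These bounds sum to at most $3$. The first and last cubes contribute at most $1$ each.

A heavy cube at level $i$ requires $2^{ir}\le Mn/(2k)$. The integral is therefore at most
$$\sum_{i\ge0:\ 2^{ir}\le Mn/(2k)}5r\,2^{i(r-1)}\cdot\frac{2^{r+1}k}{n}\lesssim(k/n)^{1/r}.\qquad\square$$

Suppose $A$ is safe and the bands are valid. If $a$ survives (1) at $z$ and $a^*\in A(z)$ is optimal, then $\overline g_a(z)\ge\underline g_{a^*}(z)$. Hence
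$$\Delta_a(z)\le(\overline g_a-\underline g_a)(z)+(\overline g_{a^*}-\underline g_{a^*})(z).\tag{2}$$
After a screening sweep of length $n$, the updated sets therefore satisfy
$$\Gamma_A\le8\eta+e,\qquad e\ge0,\qquad\int e\,dP\lesssim(v(\eta)/n)^{1/r}.\tag{3}$$
Here $e=\sum_a(\overline g_a-\underline g_a-4\eta)_+\mathbf 1_{S_a}$, with $S_a$ taken before the update.

### B.2 Refinement

**Proposition B.2 (Regret after screening).** *Let $P$ be bounded and $w\in[1/T,1]$. Suppose $A_0$ is safe and $W(A_0)\lesssim w$. With $\epsilon=\max\{(\sigma^2/T)^{1/3},1/T\}$, Steps 2 and 3 have expected regret $\lesssim\sqrt{Tw}+(\sigma T)^{2/3}$. With gap $\gamma$ and $\epsilon=\gamma/5$, they have expected regret $\lesssim\sqrt{Tw}$.*

*Proof.* In both cases $\delta_j\ge\epsilon/2\ge1/(2T)$ and $v(\delta_j)\le5T^{2/3}$. Thus $n_j\le T^2$, and Lemma A.2 applies.

Let $F_j$ be the set of $z$ at which some $a\in A_{j-1}(z)$ has $|\hat g_{a,j}(z)-g_a(z)|>\delta_j$. Then $P(F_j)\lesssim v(\delta_j)/(n_j\delta_j)$. Write $\Gamma_j=\Gamma_{A_j}$.

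Outside $F_1\cup\dots\cup F_j$, an optimal arm survives through phase $j$ and $\Gamma_j\le4\delta_j$. If $i\le j$ is the first index with $z\in F_i$, the optimal arm may be lost. However, the active sets only shrink, so $\Gamma_j(z)\le\Gamma_{i-1}(z)\le8\delta_i$. Consequently,
$$\Gamma_j\le\min\{\Gamma_0,4\delta_j\}+8\sum_{i\le j}\delta_i\mathbf 1_{F_i},
\qquad
W(A_j)\lesssim\min\{w,\delta_j\}+\sum_{i\le j}\frac{v(\delta_i)}{n_i}.$$

The sets $A_{j-1}$ are used for at most $Kn_j$ rounds, and there are at most $T$ rounds in all. The expected regret is therefore
$$\lesssim\sum_{j=1}^J\Big(n_j\min\{w,\delta_j\}+\frac{Tv(\delta_j)}{n_j}\Big)+T\delta_J
\lesssim\sum_{j=1}^J\sqrt{Tv(\delta_j)\min\{w,\delta_j\}}+T\epsilon.\tag{4}$$
We have $v(\delta_j)\min\{w,\delta_j\}\le w+2\sigma^2/\epsilon$. The first choice of $\epsilon$ gives $\sqrt{T\sigma^2/\epsilon}\le(\sigma T)^{2/3}$ and $T\epsilon\le(\sigma T)^{2/3}+1$. This proves the first claim.

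Under the gap condition, $4\delta_J<\gamma$. So $\Gamma_J=0$ almost everywhere outside $\bigcup_jF_j$, and the last term of (4) is absent. Since $v(\delta_j)\le1+100/\gamma^2$, the second claim follows. □

### B.3 Combining the two stages

In case (i) of Theorem 3.1, $v(\eta)\le2$, and $\eta=w\le2n^{-1/r}$ for every screening length $n$. Hence (3) gives $W(A)\lesssim n^{-1/r}$ after that sweep.

In case (ii), $8\eta=\gamma/2$, and $\Gamma_A$ is almost everywhere either zero or at least $\gamma$. So (3) gives $\Gamma_A\le2e$ almost everywhere, and again $W(A)\lesssim n^{-1/r}$.

In both cases, a sweep of length $n$ costs $\lesssim n^{1-1/r}$. Screening therefore costs $\lesssim w^{-(r-1)}\le T^{(r-1)/(2r-1)}$ in total. It ends with safe sets satisfying $W(A_0)\lesssim w$.

Now apply Proposition B.2. In case (ii), $\sqrt{Tw}=T^{(r-1)/(2r-1)}$. In case (i), $\sqrt{Tw}\le T^{(r-1)/(2r-1)}+\sqrt{\sigma T}$, and $\sqrt{\sigma T}\le1+(\sigma T)^{2/3}$. □

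## C PROOFS FOR REGULAR DESIGNS

### C.1 From most points to all points

**Lemma C.1 (Pointwise control).** *Let $J\ge1$ and $V=2^{r+1}J^r$. Let $g\in\mathcal F$, and let $e\ge0$ be integrable on $[0,1)^r$. There is a function $\Phi$ with*
$$\int\Phi\,dz\le C_rJ^{2r}\Big(2^{-J}+\int e\,dz\Big)$$
*and the following property. If $f\in\mathcal F$ and the set $\{|f-g|>e\}$ occupies at most a fraction $1/(3V)$ of every dyadic box of volume $2^{-J}$, then $|f-g|\le\Phi$ everywhere on $[0,1)^r$.*

*Proof.* The hypothesis on $f$ extends to larger dyadic boxes by subdivision. We first assume $J\ge2r$ and treat $z\in[0,1/2)^r$. Extend $e$ by zero outside the cube.

*Random nodes.* For $j\in[r]$ and $i\in[J]$, let $k_{ji}=\lfloor2^iz_j\rfloor$. Draw, independently and uniformly,
$$x_{j,i}\in2^{-i}[k_{ji}-2,\,k_{ji}-1),\qquad y_{j,i}\in2^{-i}[k_{ji}+1,\,k_{ji}+2).$$
Put $x_{j,J+1}=z_j$. Since $k_{j,i+1}\ge2k_{ji}$ and $z_j<1/2$,
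$$x_{j,1}<0,\qquad x_{j,1}<x_{j,2}<\dots<x_{j,J+1}=z_j<y_{j,i}<1.$$

*A two-sided formula.* For $\mathbf i\in[J]^r$, define
$$B_{\mathbf i}=\prod_j(x_{j,i_j},x_{j,i_j+1}],\qquad C_{\mathbf i}=\prod_j(x_{j,i_j},y_{j,i_j}].$$
Define also the linear functionals
$$\Lambda f=\sum_{|\mathbf i|\le J-r}f[B_{\mathbf i}],\qquad Ef=\sum_{|\mathbf i|=J-r}f[C_{\mathbf i}].$$
The boxes $B_{\mathbf i}$ are disjoint, and $f(z)=\sum_{\mathbf i}f[B_{\mathbf i}]$. If $|\mathbf i|>J-r$, then $B_{\mathbf i}\subset C_{\mathbf i'}$ for some $\mathbf i'\preceq\mathbf i$ with $|\mathbf i'|=J-r$. Nonnegativity and additivity give
$$\Lambda f\le f(z)\le\Lambda f+Ef\qquad\text{for all }f\in\mathcal F.$$
Apply this to both $f$ and $g$, and write $Ef=E(f-g)+Eg$. We obtain
$$|f(z)-g(z)|\le|\Lambda(f-g)|+|E(f-g)|+Eg.\tag{5}$$

*Choosing good nodes.* The first two terms in (5) are together at most $\sum_u|f-g|(\zeta_u)$. Here $\zeta_u$ runs over the vertices of the boxes involved, of which there are at most $V$, counted with multiplicity.

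If $|\mathbf i|\le J-r$, then every $i_j\le J-1$, so no vertex uses the deterministic coordinate $x_{j,J+1}$. The levels of the coordinates of a vertex sum to at most $J$. Each $\zeta_u$ is therefore uniform on a dyadic box $R_u(z)$ of volume at least $2^{-J}$. This box lies either inside the cube or in the region where $f=g=0$.

With probability at least $2/3$, we have $|f-g|(\zeta_u)\le e(\zeta_u)$ for all $u$. With probability at least $1/2$, the sum $\sum_ue(\zeta_u)$ is at most twice its mean. Some outcome has both properties, so (5) yields
$$|f(z)-g(z)|\le\Phi(z):=2\sum_u\frac1{|R_u(z)|}\int_{R_u(z)}e+\sum_{|\mathbf i|=J-r}g[\bar C_{\mathbf i}(z)],$$
where $\bar C_{\mathbf i}(z)=\prod_j2^{-i_j}(k_{j,i_j}-2,\,k_{j,i_j}+2]\supset C_{\mathbf i}$. The function $\Phi$ does not depend on $f$.

*Integrating.* For each $u$, the box $R_u(z)$ is a fixed translate of the dyadic box of a fixed shape containing $z$. The corresponding average of $e$ thus integrates to at most $\int e$.

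Likewise, $\bar C_{\mathbf i}(z)$ is a union of $4^r$ cells of the grid with mesh sizes $2^{-i_j}$, each at a fixed offset from the cell of $z$. The values $g[\cdot]$ over the cells of that grid in $(-1,1]^r$ sum to $g(1,\dots,1)\le1$. So $g[\bar C_{\mathbf i}(z)]$ integrates to at most $4^r2^{-(J-r)}$. Altogether,
$$\int_{[0,1/2)^r}\Phi\le C_rJ^r\Big(2^{-J}+\int e\Big).\tag{6}$$

*The whole cube.* For $p\in\mathbb Z_{\ge0}^r$, consider the dyadic box $D_p=\prod_j[1-2^{-p_j},1)$. The lower corners $\prod_j[1-2^{-p_j},1-2^{-p_j-1})$ of these boxes partition $[0,1)^r$.

If $|p|\le J-2r$, restrict the functions to the closure of $D_p$, rescale it to the unit cube, and apply the preceding argument with $J-|p|$ in place of $J$. Restriction and rescaling preserve membership in $\mathcal F$. After scaling back, the lower corner of $D_p$ contributes at most the right side of (6). There are at most $J^r$ such $p$.

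On the remaining corners set $\Phi=1$. Their total volume is $\sum_{|p|>J-2r}2^{-|p|-r}\le C_rJ^r2^{-J}$. This also covers the case $J<2r$. □

### C.2 Proof of Theorem 4.1

Let $J\ge1$ be the largest integer with $24MV2^J\log T\le n$, where $V=2^{r+1}J^r$. If there is none, then $n\lesssim1$ and the band $[0,1]$ suffices. Otherwise $2^{-J}\lesssim1/n$. Let $\mathcal B$ be the family of dyadic boxes of volume $2^{-J}$. Each point lies in at most $(J+1)^r$ of them, and $|\mathcal B|\le T$.

Compute $\tilde g$ from the first $n$ observations using Corollary A.3, and condition on them. Put $\tau=\sigma\sqrt{6\log T}$. From the other $n$ observations, define
$$e_0(z)=\tau+\max\big\{|Y_i-\tilde g(Z_i)|:\ Z_i\text{ and }z\text{ lie in a common box of }\mathcal B\big\},$$
where an empty maximum is zero. Round $e_0$ up to a multiple of $1/T$. Then only countably many pairs $(\tilde g,e_0)$ can occur, which settles measurability.

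Let $\mathcal C$ consist of those $f\in\mathcal F$ for which $\{|f-\tilde g|>e_0\}$ occupies at most a fraction $\theta=1/(6V)$ of every box in $\mathcal B$. Let $\underline g$ and $\overline g$ be the pointwise infimum and supremum over $\mathcal C$. Use the band $[0,1]$ if $\mathcal C$ is empty.

*Coverage.* With high probability, all $|\xi_i|\le\tau$. For $R\in\mathcal B$, choose a quantile $t_R$ such that $|g-\tilde g|>t_R$ on at most a fraction $\theta$ of $R$, and $|g-\tilde g|\ge t_R$ on at least a fraction $\theta$.

The latter subset contains a sample point except with probability $\exp(-n\theta2^{-J}/M)\le T^{-4}$. When it does, $e_0\ge t_R$ on $R$. A union bound shows that $g\in\mathcal C$ with high probability.

*Width.* By the Chernoff bound, with high probability,
$$\sum_i|g-\tilde g|(Z_i)\le2n\int|g-\tilde g|\,dP+12\log T\lesssim n\sigma+1.$$
Bounding the maximum in $e_0$ by the noise level plus a sum gives
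$$\int e_0\,dz\le2\tau+\frac1T+(J+1)^r2^{-J}\sum_i|g-\tilde g|(Z_i)\lesssim\sigma+\frac1n.$$
If $f,g\in\mathcal C$, then $\{|f-g|>2e_0\}$ occupies at most a fraction $2\theta=1/(3V)$ of each box. Lemma C.1 with $e=2e_0$ gives $\overline g-\underline g\le2\Phi$. The claim follows because the density is at most $M$. □

### C.3 Proof of Theorem 4.2

The initial sweep costs $O(T^{1/3})$. By Theorem 4.1 and (2), the resulting sets $A_0$ are safe and satisfy $W(A_0)\lesssim w:=\max\{\sigma,T^{-1/3}\}$. Proposition B.2 bounds the remaining regret by
$$\widetilde O\big(\sqrt{Tw}+(\sigma T)^{2/3}\big)=\widetilde O\big(T^{1/3}+(\sigma T)^{2/3}\big).\qquad\square$$

## D LOWER BOUNDS WITH LIPSCHITZ REWARDS

We prove Theorem 4.3 and Theorem 3.2(ii) together. Let $r\ge3$, let $n$ be a large power of four, and put $m=2rn$. Let $B$ and $b$ be integers satisfying
$$Bb=n^{r-2},\qquad\min\{B,b\}\ge\log^2n,\qquad T\ge b(3m)^r.\tag{7}$$

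### D.1 The construction

Index the cell containing $z$ by $k=\lfloor mz\rfloor$. The *core* of a cell is the product of the middle thirds of its sides. Put $\lambda=(r^2-1)n$ and
$$\mathcal L=\{q\in\mathbb Z^r:\ rn\le q_j<rn+n\text{ for }j<r,\ \ |q|=\lambda\}.$$
Every $q\in\mathcal L$ has $0\le q_r\le(r-1)n$, so $\mathcal L$ consists of $n^{r-1}$ cell indices.

Partition $\mathcal L$ arbitrarily into $s=nB$ blocks of size $b$. A *marking* $\omega$ selects one cell from each block, so there are $b^s$ markings. Call $\omega$ *balanced* if each hyperplane $\{q_j=i\}$ contains at most $2B$ marks.

Each such hyperplane contains at most $n^{r-2}$ points of $\mathcal L$. Under a uniformly random marking, it thus contains at most $B$ marks in expectation. The blocks are independent, so $\omega$ is unbalanced with probability at most $rme^{-B/3}$.

Let $\rho(x)=\min\{1,\max\{0,3x\}\}$, and define
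$$\psi_i(x)=\rho(mx-i),\qquad u(x)=\sum_{i=0}^{m-1}\rho(mx-i-2/3).$$
The ramp $\psi_i$ rises on the first third of the interval $[i/m,(i+1)/m)$. The staircase $u$ satisfies $\lfloor mx\rfloor\le u(x)\le m$, and it equals $\lfloor mx\rfloor$ on the first two thirds of each such interval.

Put $\theta=1/(2rm)$ and $\varepsilon=\theta/(16B)$, so that $\varepsilon s=1/(64r^2)$. The rewards are
$$g_1(z)=\varepsilon+\theta\sum_ju(z_j),\qquad g_2(z)=\theta\lambda+2\varepsilon\sum_{q\in\omega}\prod_j\psi_{q_j}(z_j),$$
and all other arms are zero.

**Shape and smoothness.** Each reward is a nonnegative combination of products of nonnegative nondecreasing functions of distinct coordinates. Also $g_1\le\varepsilon+1/2\le1$ and $g_2\le1/2+2\varepsilon s\le1$. Hence all rewards lie in $\mathcal F$.

Almost everywhere, $0\le\partial_jg_1\le3m\theta=3/(2r)$. Only marks with $q_j=k_j$ contribute to $\partial_jg_2$. For balanced $\omega$, this gives $0\le\partial_jg_2\le2\varepsilon\cdot2B\cdot3m=3/(8r)$. Since $r\ge3$, both rewards are $1$-Lipschitz in the Euclidean norm.

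**Informative pulls.** The product attached to $q$ vanishes in cell $k$ unless $q\preceq k$. So only two kinds of pull have a mean that depends on $\omega$.

* A *probe* is a pull of arm 2 in a cell $k\in\mathcal L$. Its mean is determined by $z$ and by whether $k$ is marked. In an unmarked cell it costs at least $\varepsilon$. In the core of a marked cell, arm 2 exceeds every other arm by at least $\varepsilon$.

* A *count* is a pull of arm 2 in a cell $k\notin\mathcal L$ that lies above some point of $\mathcal L$. For $q\preceq k$, the product attached to $q$ equals $\prod_{j:q_j=k_j}\psi_{k_j}(z_j)$. The mean is therefore determined by $z$ and by the $2^r$ integers
$$\#\{q\in\omega:\ q\preceq k,\ \{j:q_j=k_j\}=I\}\in\{0,\dots,s\},\qquad I\subseteq[r].$$

For a count, put $t=|k|-\lambda\ge1$. Every mark $q\preceq k$ has $k_1-t\le q_1\le k_1$. A balanced marking has at most $2B(t+1)\le4Bt$ such marks. The count therefore costs at least $\theta t-8\varepsilon Bt\ge\theta/2$.

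**Two designs.** The first design is uniform on the cube. The second, which we call *truncated*, is uniform on the cells in which no count is possible. Every deleted cell has $k_1\ge m/2$, so the truncated density is at most $2$. Under both designs, the core of each cell of $\mathcal L$ has mass at least $(3m)^{-r}$.

### D.2 The regret bound

**Proposition D.1.** *There is $\kappa>0$, depending only on $r$, such that the following holds under (7) for large $n$. Put $\mathcal R=\kappa\min\{b,B/\log n\}$ for the uniform design and $\mathcal R=\kappa b$ for the truncated design. For every policy and every noise law, some balanced marking has $\mathbb ER_T\ge\mathcal R/2$.*

*Proof.* Except with probability $n^{r-1}e^{-b/8}$, the core of every cell in $\mathcal L$ is visited at least $b/2$ times. Fix a context sequence with this property. Fix also the noise sequence and the policy's randomization. The run is now a deterministic function of $\omega$.

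Call $\omega$ *cheap* if it is balanced and $R_T\le\mathcal R$. For small $\kappa$, the run on a cheap marking has three properties.

1. At least $s/2$ marked cells are probed. Otherwise $R_T\ge(s/2)(b/2)\varepsilon=b/(256r^2)>\mathcal R$.
2. At most $\mathcal R/\varepsilon\le64r^2\kappa sb\le sb/100$ unmarked cells are probed.
3. At most $8r^2\kappa s/\log n$ counts are made. Under the uniform design, their number is at most $2\mathcal R/\theta=8r^2n\mathcal R$. Under the truncated design there are none.

We now encode a cheap marking. Follow the run until $s/2$ distinct marked cells have been probed, and list the distinct probed cells in the order of their first probes. Record three items.

The first item is the set of positions of the marked cells in this list. For $b\ge50$, the number of possibilities is at most
$$\binom{\lfloor sb/100\rfloor+s/2}{s/2}\le\big(e(b/50+1)\big)^{s/2}\le(b/8)^{s/2}.$$

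The second item is the sequence of integers that determine the counts, padded with zeros to a fixed length. Since $s+1\le n^r$, the number of possibilities is at most
$$(s+1)^{2^{r+3}r^2\kappa s/\log n}\le2^{s/2}$$
for small $\kappa$.

The first two items allow the run to be replayed up to the stopping point, which identifies $s/2$ marks. The third item lists the marks in the remaining $s/2$ blocks, and has $b^{s/2}$ possibilities.

The three items determine $\omega$. Hence there are at most $(b/8)^{s/2}\,2^{s/2}\,b^{s/2}=2^{-s}b^s$ cheap markings.

Finally, draw $\omega$ uniformly and independently of all other randomness. The probability that $\omega$ is balanced and $R_T>\mathcal R$ is at least
$$1-n^{r-1}e^{-b/8}-rme^{-B/3}-2^{-s}\ge\tfrac12.$$
Averaging over the balanced markings proves the proposition. □

*Proof of Theorem 4.3.* Use the uniform design and $B=b=n^{(r-2)/2}$. Let $n$ be the largest power of four with $b(3m)^r\le T$. Then $n$ has order $T^{2/(3r-2)}$ and $b$ has order $T^{(r-2)/(3r-2)}$. Apply Proposition D.1. □

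*Proof of Theorem 3.2(ii).* Use the truncated design. Let $n$ be the largest power of four with $n^{r-2}(3m)^r\le T$. Take $B$ to be the power of two in $[\log^2n,2\log^2n)$, and put $b=n^{r-2}/B$. Then (7) holds for large $T$, and $b$ has order $T^{(r-2)/(2r-2)}/\log^2T$. Apply Proposition D.1. □
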